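# Universality and PSPACE-Hardness of Penalty-Proximal Multipliers for Schedules of Period at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multiplier estimates of the exact penalty-proximal algorithm with constant step size, when the ratios of successive penalty parameters are periodic. Alvarez, Carrasco and Champion proved that, given primal convergence, these estimates approach the dual optimal set. They also stated that the estimates converge, on the basis of a bound on the objective gap. We show that if the least period is at least three, the multipliers of a convex quadratically constrained program can follow any continuous self-map of a cube forever, with arbitrarily small error per step. The gap bound holds and the primal iterates converge R-linearly. The program has a unique solution and satisfies the Slater, strict complementarity and second-order conditions. For the exponential, logarithmic and inverse penalties with rational parameters, we prove for the same periods that deciding dual convergence, or the gap bound itself, is PSPACE-hard. Period three is sharp for these penalties: for periods one and two, under the same regularity conditions, primal convergence and the gap bound force the multipliers sampled once per period to converge.

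**Keywords.** Convex programming, penalty-proximal algorithm, Lagrange multipliers, chaos, PSPACE-hardness.

**AMS Classification.** 90C25, 49M37, 68Q17.

## 1. Introduction

A penalty method provides multiplier estimates at no extra cost: one evaluates the derivative of the penalty at the scaled constraint values. When the multiplier is not unique, it is not clear that these estimates settle down. Exact penalty paths were studied in [2], and dual convergence of penalty-proximal algorithms was proved for linear programs in [3, 4]. Alvarez, Carrasco and Champion [1] took up the nonlinear case. Assuming primal convergence, they proved that the estimates approach the dual optimal set. They also stated that the estimates converge to a distinguished multiplier whenever the objective gap is at most a multiple of the penalty parameter, which is their condition (C), and that the penalty-proximal algorithm meets this condition.

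The last two statements are false as they stand, and this paper measures how far they are from being true. We work with exact iterations and with penalty parameters whose successive ratios have least period $N$. The main example is the usual loop that takes $N$ proximal steps and then reduces the parameter by a fixed factor. In §2 we relate the algorithm to a rescaled proximal iteration. In §3 we show that for $N\ge3$ the multipliers of convex quadratically constrained programs can imitate an arbitrary continuous dynamical system while (C) holds. Thus convergence to the dual optimal set cannot be upgraded to convergence of the sequence, of its outer iterates, or of its averages. It is observed in [1, Remark 3.2] that (C) may be hard to check. In §4 we prove, for the three standard penalties and rational parameters, that checking it is PSPACE-hard when $N\ge 3$, and so is deciding dual convergence. For these penalties we also show that period three is the least one for which the behavior in §3 can occur.

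Earlier nonconvergence examples for central paths and convex algorithms [5, 6], and for variable smoothing in nonconvex problems [7], place infinitely many oscillations in nonanalytic data. The semidefinite example in [8] has a convergent path with an unexpected limit. Our data are polynomials of degree two. PSPACE-hardness is known for questions about the simplex method [9] and online gradient descent [10], and a gap between two and three steps is known for cyclic projections [11]. We borrow three ideas: rotations are products of positive definite matrices [12], a clock and two registers suffice to iterate a map [13], and saturated linear networks compute [14]. The main task is to encode all of this in a single convex program, in which only the scalar penalty parameter changes with time. We know of no earlier universality or hardness result for penalty multipliers.

## 2. Penalty-Proximal Iterations and a Rescaled Model

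Consider the convex program

$$(P)\qquad \min\{f_0(x)\mid f_i(x)\le0,\ i=1,\dots,m\},\qquad x\in\mathbb R^d,$$

with differentiable data satisfying Slater's condition. We write $v(P)$ for its value, $\mathcal L$ for its Lagrangian and $S(D)$ for its set of multipliers. Let $\theta$ be a closed convex function such that

$$\operatorname{dom}\theta=\,]-\infty,\kappa[\ \text{ with }\kappa\in[0,\infty],\quad\text{and }\theta'\text{ is an increasing bijection from }\operatorname{dom}\theta\text{ onto }]0,\infty[.\tag{H$_1$}$$

This covers the penalties of [1]. We call $\exp(t)$, $-\ln(-t)$ and $-1/t$ the *standard* penalties. Put $f(x,r)=f_0(x)+r\sum_i\theta(f_i(x)/r)$. For a fixed $h>0$, the algorithm is

$$x^k=\operatorname*{argmin}_x\Big\{f(x,r_k)+\frac1{2h}\|x-x^{k-1}\|^2\Big\},\qquad \lambda_i^k=\theta'(f_i(x^k)/r_k).\tag{1}$$

We assume that

$$1=r_0\ge r_1\ge\cdots>0,\quad r_k\to0,\quad (r_k/r_{k-1})_{k\ge1}\text{ is periodic with least period }N.\tag{R$_N$}$$

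Set $a_k=\sqrt{r_{k-1}/r_k}$, extended periodically to $k\in\mathbb Z$. Let $a=\max_ka_k$ and $\bar a=(a_1\cdots a_N)^{1/N}>1$. The gap condition of [1] is

$$\sup_k\frac{f_0(x^k)-v(P)}{r_k}<\infty.\tag{C}$$

**Definition 2.1.** *The program $(P)$ is* regular *if its data are convex and $C^3$, Slater's condition holds, it has a unique solution $x^\infty$, and some $\bar\lambda\in S(D)$ has the following two properties. It is positive on all active constraints, and $\nabla^2_{xx}\mathcal L(x^\infty,\bar\lambda)$ is positive definite on the subspace orthogonal to their gradients. The program is a* QCQP *if $f_0$ is linear and the constraints are polynomials of degree at most two.*

If (1) converges to a solution of $(P)$, then all hypotheses of [1, Theorem 4.1] hold. By [1, Lemma 2.1], $(\lambda^k)_k$ is then bounded and $\operatorname{dist}(\lambda^k,S(D))\to0$.

*Remark 2.1.* Theorems 3.1 and 4.1 of [1] assert convergence to the $\theta^*$-center, which minimizes $\sum_i\theta^*(\lambda_i)$ over $S(D)$, the sum being taken over the coordinates that do not vanish on $S(D)$. Both rely on [1, Lemma 3.3]. Its proof assumes that limits of vectors in the span of the gradients at $x^k$ belong to the corresponding span at $x^\infty$, and this fails when the rank drops. For instance, minimize $y$ subject to $\zeta^2-y\le0$ and $-y\le0$, with $\theta=\exp$. The points $x^k=(\sqrt{r_k},\,r_k\ln(1+\mathrm e))$ satisfy (C) and $\nabla_xf(x^k,r_k)\to0$. Their multiplier estimate is $(\mathrm e,1)/(1+\mathrm e)$, while the center is $(\frac12,\frac12)$.

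The example shows that the multipliers detect the primal error on the scale $\sqrt{r_k}$. We now describe the motion on this scale. A *model* is a function

$$G=\max_{i\in J}p_i,\qquad p_i(z)=\tfrac12\langle H_iz,z\rangle-b_i,$$

where $J$ is finite and the $H_i$ are symmetric positive definite. The $p_i$ are its *pieces*. We denote by $\Gamma$ an integer upper bound on its *size*, that is, on the dimension, $|J|$, and all $\|H_i\|$ and $|b_i|$. We write $\operatorname{prox}_G=(I+\partial G)^{-1}$.

**Definition 2.2.** *Let $0<\delta\le1/4$. A* $\delta$-orbit *of $G$ is a sequence $(z^k)_{k\ge0}$ with weights $\lambda_i^k\ge0$, $i\in J$, such that for all $k\ge1$*

$$\Big\|z^k+\sum_{i\in J}\lambda_i^kH_iz^k-a_kz^{k-1}\Big\|\le\delta\|z^k\|,\qquad\Big|\sum_{i\in J}\lambda_i^k-1\Big|\le\delta,\tag{2}$$

$$\lambda_i^k\le\delta\quad\text{whenever}\quad G(z^k)-p_i(z^k)\ge\delta(1+\|z^k\|^2).\tag{3}$$

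With a model we associate the following QCQP in $x=(\zeta,y,w)$, where $y$ and $w$ are scalars:

$$(P_G)\qquad\begin{array}{ll}\text{minimize}&\beta(y+K\nu w)\\[2pt] \text{subject to}&\frac1{2h}\langle H_i\zeta,\zeta\rangle-\beta(y+Mb_iw)\le0,\quad i\in J,\\[2pt]&-\beta w\le0\quad(K\text{ copies}).\end{array}$$

The last constraints will hold $\beta w^k$ close to $r_k$. In this way the constants $b_i$ enter the dynamics, although every constraint is active at the origin.

**Lemma 2.1.** *Assume* (H$_1$) *and* (R$_N$). *Given a model $G$, $\delta\in\,]0,1/4]$ and $\Delta\ge1$, there are positive integers $M,K,\beta$ and a rational $\nu$ such that $(P_G)$ is regular, with solution $0$ and value $0$, and has the following properties. Run* (1), *put $z^k=\zeta^k/\sqrt{hMr_k}$, and suppose that $\|z^0\|\le\Delta$ and $|y^0|,|w^0|\le1/\beta$. Then:*

(i) *$(z^k)_k$ is a $\delta$-orbit with weights $(\lambda_i^k)_{i\in J}$, and $x^k\to0$ R-linearly.*

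(ii) *Condition* (C) *holds if and only if $(z^k)_k$ is bounded.*

(iii) *If $G(z^k)-p_i(z^k)\to\infty$ for all $i\in J$ but one, then $(\lambda^k)_k$ converges.*

*For a standard penalty and fixed $h$, the numbers $M,K,\beta$ are bounded by a polynomial in $\Gamma,\Delta,1/\delta$, and $M,K,\beta,\nu$ can be computed in time polynomial in these quantities.*

*Proof.* Let $t_-=(\theta')^{-1}(1/(2\Gamma))$ and $t_+=(\theta')^{-1}(2)$. Choose $M$ with $\theta'(t_+-M\delta/2)\le\delta$. Choose $\eta\in\,]0,\delta]$ such that $3\eta<\theta'(-1)$ and

$$|\theta'(-\omega)-\theta'(-1)|\le3\eta\quad\Longrightarrow\quad|\omega-1|\le\delta/(4\Gamma).$$

Take $\nu$ within $\eta$ of $\theta'(-1)$, and take $K\ge2M\Gamma/\eta$. Finally, put $W=2M\Gamma\Delta^2+M+|t_-|+|t_+|+2$ and take $\beta$ with $h\beta^2\eta\ge2W$. For a standard penalty, $\theta'(t)\le1/|t|$ when $t\le-1$, $|t_-|\le2\Gamma$, and $\eta$ may be a fixed multiple of $\delta/\Gamma$. This proves the last assertion.

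*Step 1: regularity.* Slater's condition holds at $\zeta=0$, $w=1$ and large $y$. Put $\bar\lambda_i=1/|J|$ for $i\in J$, and give each remaining constraint the multiplier $\nu-M\sum_J\bar\lambda_ib_i/K>0$. Then

$$\mathcal L(x,\bar\lambda)=\frac1{2h}\sum_{i\in J}\bar\lambda_i\langle H_i\zeta,\zeta\rangle.$$

A feasible point with $f_0\le0$ must therefore have $\zeta=0$ and all constraints active, so it is the origin. The subspace in Definition 2.1 is $\{y=w=0\}$. Hence $(P_G)$ is regular.

*Step 2: the variable $\zeta$.* Optimality in (1) gives $\zeta^k+\sum_J\lambda_i^kH_i\zeta^k=\zeta^{k-1}$. So the first expression in (2) vanishes. Moreover $\|\zeta^k\|$ is nonincreasing, whence $r_k\|z^k\|^2\le\Delta^2$.

*Step 3: the variables $y,w$.* Let $\varphi=f(\zeta^k,\cdot,\cdot,r_k)$. At a point $(y,w)$ of its domain, write $t_i=f_i/r_k$, $\lambda_i=\theta'(t_i)$ and $\omega=\beta w/r_k$. Then

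$$\nabla\varphi=\beta\Big(1-\sum_J\lambda_i,\ \ K\nu-K\theta'(-\omega)-M\sum_J\lambda_ib_i\Big).\tag{4}$$

Suppose that $\|\nabla\varphi(y,w)\|\le\beta\eta$. Then $|\sum_J\lambda_i-1|\le\eta$, so $\max_Jt_i\in[t_-,t_+]$. Also $|\theta'(-\omega)-\nu|\le2\eta$, so $|b_i(1-\omega)|\le\delta/4$. Since $t_i=M(p_i(z^k)+b_i(1-\omega))-\beta y/r_k$ for $i\in J$, we obtain

$$\Big|\frac{\beta y}{r_k}-MG(z^k)\Big|\le M+|t_-|+|t_+|,\qquad t_i\le t_++\frac{M\delta}2-M\big(G(z^k)-p_i(z^k)\big).\tag{5}$$

With Step 2, this gives $\beta\|(y,w)\|\le W$.

Up to a constant, $\varphi$ equals $r_k\sum_{i=1}^m(\theta(t_i)-\bar\lambda_it_i)$, which is coercive by (H$_1$). So $\varphi$ has a minimizer, and by the preceding paragraph its norm is at most $W/\beta$. Assume inductively that $\|(y^{k-1},w^{k-1})\|\le W/\beta$. A proximal step is no longer than the distance to a minimizer, so

$$\|\nabla\varphi(y^k,w^k)\|\le2W/(h\beta)\le\beta\eta.$$

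This closes the induction, and the estimates above hold at every iterate.

*Step 4: conclusion.* The second inequality in (5) gives (3). Since $\sum_J\lambda_i^k\ge3/4$, Step 2 shows that $\zeta^k\to0$ linearly. By (5), $|y^k|+|w^k|=O(\|\zeta^k\|^2+r_k)$, and (i) follows. Next, $f_0(x^k)/r_k=MG(z^k)+O(1)$ and $G$ is coercive, which gives (ii). In case (iii), (5) shows that all but one of the multipliers indexed by $J$ tend to zero. The gradient (4) tends to zero along the iterates, so the remaining multipliers converge too. □

**Lemma 2.2.** (i) *Let $\tilde G$ be a model with $\|\tilde H_i-H_i\|\le\delta/4$ and $|\tilde b_i-b_i|\le\delta/4$ for all $i\in J$. Every $\delta/2$-orbit of $\tilde G$ is a $\delta$-orbit of $G$.*

(ii) *Along a $\delta$-orbit of $G$ we have $\|z^k\|\le2a\|z^{k-1}\|$. If $\|z^k\|\le\Delta$ with $\Delta\ge1$, then*

$$\|z^k-\operatorname{prox}_G(a_kz^{k-1})\|\le5\Gamma\Delta\sqrt\delta.$$

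*Proof.* (i) Use $\delta/2+(1+\delta/2)\delta/4\le\delta$ for (2), and $|\tilde p_i(z)-p_i(z)|\le\frac\delta4(1+\|z\|^2)$ for (3).

(ii) Taking the inner product with $z^k$ in (2) gives $(1-\delta)\|z^k\|\le a_k\|z^{k-1}\|$. Let $\hat\lambda$ be $\lambda^k$ normalized to have sum one, and put $g=\sum\hat\lambda_iH_iz^k$. Then $\|z^k+g-a_kz^{k-1}\|\le2\Gamma\Delta\delta$. Moreover $g\in\partial_\epsilon G(z^k)$, where by (3)

$$\epsilon=\sum\hat\lambda_i\big(G(z^k)-p_i(z^k)\big)\le2\delta\Delta^2+\Gamma\cdot2\delta\cdot3\Gamma\Delta^2\le9\Gamma^2\Delta^2\delta.$$

For $\bar z=\operatorname{prox}_G(a_kz^{k-1})$, the two subgradient inequalities give $\langle g-(a_kz^{k-1}-\bar z),z^k-\bar z\rangle\ge-\epsilon$. Hence $\|z^k-\bar z\|^2\le\epsilon+2\Gamma\Delta\delta\|z^k-\bar z\|$, which implies the bound. □

## 3. Universality of the Multiplier Sequence

**Theorem 3.1.** *Let $h>0$ and assume* (H$_1$) *and* (R$_N$) *with $N\ge3$. Let $T:\mathbb R^n\to[0,1]^n$ be continuous and let $\varepsilon>0$. There exist a regular QCQP, a multiple $L$ of $N$, a linear map $\pi:\mathbb R^m\to\mathbb R^n$, a continuous map $\iota:[0,1]^n\to\mathbb R^d$ and $\eta_0>0$ with the following property.*

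*If $\xi^0\in[0,1]^n$ and $\|x^0-\iota(\xi^0)\|\le\eta_0$, then the iterates* (1) *converge R-linearly to the solution and satisfy* (C). *The vectors $\xi^j=\pi\lambda^{jL}$, $j\ge1$, satisfy*

$$\|\xi^j-T(\xi^{j-1})\|\le\varepsilon\qquad\text{for all }j\ge1.$$

*Moreover, $\|\pi\lambda^k\|\le\varepsilon/L$ whenever $L$ does not divide $k$.*

*Remark 3.1.* The penalty, the step size and the schedule are given, and only the program is constructed. The schedule may be strictly decreasing, with ratios as close to a constant as one wishes.

**Corollary 3.1.** *Under the same assumptions on $h$, $\theta$ and $(r_k)_k$, let $I_0=[0.1,0.3]$ and $I_1=[0.7,0.9]$. There exist a regular QCQP in eight variables, a multiple $L$ of $N$ and a linear form $\pi$ with the following property. For every binary sequence $(\omega_j)_{j\ge1}$, some run of* (1) *converges R-linearly to the solution, satisfies* (C), *and has $\pi\lambda^{jL}\in I_{\omega_j}$ for all $j\ge1$. For some of these runs, the averages $\frac1k\sum_{i=1}^k\lambda^i$ diverge.*

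The proofs use three lemmas. The first constructs a clock: a long periodic orbit along which a different piece is largest at each time. It is the only place where $N\ge3$ is needed.

**Lemma 3.1.** *Let $N\ge3$. There are $c_0,C_0>0$, depending only on the schedule, with the following property. For every sufficiently large multiple $L$ of $N$, there are $L$-periodic sequences of points $s_l\in\mathbb R^3$, with first coordinates $\sigma_l$, and of functions $q_l(s)=\frac12\langle Q_ls,s\rangle-d_l$, such that*

(a) *$Q_l\succeq c_0I$ and $1\le\sigma_l\le\|s_l\|\le C_0$;*

(b) *$s_l+Q_ls_l=a_ls_{l-1}$;*

(c) *$q_l(s_l)>q_{l'}(s_l)$ whenever $l'\not\equiv l\pmod L$.*

*If the $r_k$ are rational, all these data can be taken algebraic.*

*Proof. Step 1: the first coordinate.* For $\epsilon>0$, define the $N$-periodic sequence

$$g_l=\sum_{i\ge0}(1+\epsilon)^{-i-1}\ln(a_{l-i}/\bar a),\qquad\text{so that}\quad(1+\epsilon)g_l=g_{l-1}+\ln(a_l/\bar a).$$

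The numbers $\ln(a_l/\bar a)$ have bounded partial sums. By Abel summation, $g_l$ stays bounded as $\epsilon\to0$. If $l\not\equiv l'\pmod N$, then $g_l-g_{l'}$ is a rational function of $\epsilon$, and it is nonzero because $N$ is the least period. We can thus fix a small $\epsilon$ such that $g_1,\dots,g_N$ are distinct and $\alpha_l:=\bar a\exp(\epsilon g_l)>1$ for all $l$.

Put $\sigma_l=\exp(g_l-\min_ig_i)$. Then $\alpha_l\sigma_l=a_l\sigma_{l-1}$. The numbers $\alpha_1,\dots,\alpha_N$ are in the same strict order as $\sigma_1,\dots,\sigma_N$. Hence there are constants $d_l$ such that, among the $N$ affine functions $t\mapsto\frac12(\alpha_l-1)t-d_l$, the $l$-th is strictly largest at $t=\sigma_l^2$. Indeed, it suffices to make functions with consecutive slopes cross between the corresponding points. Extend $d_l$ with period $N$.

*Step 2: a slow rotation.* For small $t>0$, let

$$U_1=\begin{pmatrix}1+t&0\\0&1\end{pmatrix},\qquad U_2=\begin{pmatrix}1&t\\t&1\end{pmatrix}.$$

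The polar decomposition reads $U_2U_1=U_3^{-1}O$, where $U_3$ is symmetric positive definite and $O$ is the rotation through $\arctan(t^2/(2+t))$. For large $L$, choose $t$ so that this angle is $2\pi N/L$. Put $U_l=I$ for $3<l\le N$, and extend with period $N$. All $U_l$ tend to $I$ as $L\to\infty$. Therefore the matrices

$$\bar Q_l=\operatorname{diag}(\alpha_l-1,\ \bar aU_l^{-1}-I)$$

are bounded and satisfy $\bar Q_l\succeq2c_0I$, uniformly for large $L$, for some $c_0>0$.

Let $o_0=(1,0)$ and $o_l=(a_l/\bar a)U_lo_{l-1}$. Then $o_{jN}=O^jo_0$. So $(o_l)_l$ is $L$-periodic and bounded uniformly in $L$, and $o_l\ne o_{l'}$ if $l$ and $l'$ are congruent modulo $N$ but not modulo $L$. Put $s_l=(\sigma_l,\epsilon_0o_l)$. With $\bar Q_l$ in place of $Q_l$, properties (a) and (b) hold. By Step 1, so does (c) for $l'\not\equiv l\pmod N$, if $\epsilon_0>0$ is small enough, independently of $L$.

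*Step 3: breaking the ties.* Let $Q_l=\bar Q_l-c_0\Pi_l$, where $\Pi_l$ is the orthogonal projection onto $s_l^\perp$. This preserves (a) and (b). It leaves $q_l$ unchanged on the line $\mathbb Rs_l$ and strictly lowers it elsewhere. In the remaining cases of (c), the points $s_l$ and $s_{l'}$ are distinct and have the same positive first coordinate, so they are not collinear. Thus (c) holds.

For the last assertion, take $\epsilon,\epsilon_0,c_0$ and the $d_l$ rational. □

We next let the clock choose which convex function acts on further variables. A *routine* is a list of functions

$$V_l(X)=\tfrac12\langle P_lX,X\rangle+\max_{j\in J_l}\big(\langle c_{lj},X\rangle-b_{lj}\big),\qquad l=1,\dots,L,$$

with $J_l$ finite and $P_l\succeq\mu I$ for some $\mu>0$. Define $\mathcal S_0(X)=X$ and $\mathcal S_l(X)=\operatorname{prox}_{V_l}(a_l\mathcal S_{l-1}(X))$.

Fix a clock of period $L$, and a rational $\epsilon_1\in\,]0,c_0/4]$ such that

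$$q_{l'}(s_l)+\epsilon_1\|\sigma_ls_l-\sigma_{l'}s_{l'}\|<q_l(s_l)\qquad\text{for }l'\not\equiv l\pmod L.\tag{6}$$

Write $z=(s,X)$, let $\sigma$ be the first coordinate of $s$, and let $e_1,e_2,e_3$ be the canonical basis of $\mathbb R^3$. For $R\ge1$, let $G_R$ be the maximum of the functions

$$\begin{aligned}p_{l,j,e}(s,X)={}&\tfrac12\langle Q_ls,s\rangle-R^2d_l+\epsilon_1\langle e,\ \sigma s-R^2\sigma_ls_l\rangle\\&+\tfrac12\langle P_lX,X\rangle+\frac{\sigma}{R\sigma_l}\langle c_{lj},X\rangle-b_{lj},\end{aligned}\tag{7}$$

where $1\le l\le L$, $j\in J_l$ and $e\in\{\pm e_1,\pm e_2,\pm e_3\}$. Each is a quadratic form minus a constant. The pieces with first index $l$ form *group $l$*.

**Lemma 3.2.** *Given a routine and $\Delta\ge1$, for all sufficiently large $R$ the function $G_R$ is a model with the following property. For each $\epsilon\in\,]0,1]$ and all sufficiently small $\delta$, let $z^k=(s^k,X^k)$ be a $\delta$-orbit. If $L$ divides $k$, $\|s^k-Rs_0\|\le1$ and $\|X^k\|\le\Delta$, then for $1\le l\le L$ we have $\|\mathcal S_l(X^k)\|\le R$ and*

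$$\|z^{k+l}-(Rs_l,\mathcal S_l(X^k))\|\le\epsilon,\qquad\sum_{i\notin\text{group }l}\lambda_i^{k+l}\le\epsilon.\tag{8}$$

*This remains true if one adds a piece, belonging to no group, that is at most $G_R-2$ on the ball $\|z\|\le(C_0+1)R$. For a fixed clock and fixed $\mu$, the required bounds on $R$ and $1/\delta$ are polynomial in $\Delta$, $1/\epsilon$, and the number and magnitudes of the coefficients of the routine and of the added piece.*

*Proof. Step 1: exact proximal steps.* The Hessian of (7) has diagonal blocks bounded below by $c_0I/2$ and $\mu I$, and an off-diagonal block of norm at most $\|c_{lj}\|/R$. So $G_R$ is a model for large $R$.

Let $\|X\|\le\Delta$ and $Y=\mathcal S_l(X)$. Since $\|\operatorname{prox}_{V_l}(X')\|\le\|X'\|+\max_j\|c_{lj}\|$ for every $X'$, the vector $Y$ is bounded independently of $R$. In particular $\|Y\|\le R$ for large $R$. At $\bar z^l:=(Rs_l,Y)$, the piece $p_{l,j,e}$ equals $R^2q_l(s_l)$ plus the $j$-th piece of $V_l$ at $Y$. By (6), for large $R$,

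$$p_i(\bar z^l)\le G_R(\bar z^l)-2\qquad\text{for }i\text{ outside group }l.\tag{9}$$

The active pieces are therefore the $p_{l,j,e}$ with $j$ active for $V_l$ at $Y$ and $e$ arbitrary.

We have $a_l\mathcal S_{l-1}(X)-Y=P_lY+c$, where $c$ is a convex combination of the active $c_{lj}$. For every $e$ with $\|e\|_1\le1$, it follows that $\partial G_R(\bar z^l)$ contains

$$\Big(RQ_ls_l+\epsilon_1R\big(\sigma_le+\langle e,s_l\rangle e_1\big)+\frac{\langle c,Y\rangle}{R\sigma_l}e_1,\ \ P_lY+c\Big).$$

The map $e\mapsto\sigma_le+\langle e,s_l\rangle e_1$ has determinant $2\sigma_l^3\ne0$. So for large $R$, the first component covers the ball of radius $a$ centered at $RQ_ls_l=a_lRs_{l-1}-Rs_l$. Consequently, if $\bar z^0=(s,X)$ with $\|s-Rs_0\|\le1$, then

$$\bar z^l=\operatorname{prox}_{G_R}(a_l\bar z^{l-1}),\qquad1\le l\le L.\tag{10}$$

An added piece as in the statement changes neither (9) nor (10), since $\|\bar z^l\|\le(C_0+1)R$.

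*Step 2: perturbation.* Take $\bar z^0=z^k$. By Lemma 2.2(ii), and since the proximal map of a model fixes $0$, all $z^{k+l}$ and $\bar z^l$ lie in the ball of radius $\Delta'=(2a)^L(C_0R+1+\Delta)$. The same lemma, (10) and nonexpansiveness give

$$\|z^{k+l}-\bar z^l\|\le5La^L\Gamma\Delta'\sqrt\delta.$$

All pieces are $\Gamma\Delta'$-Lipschitz on that ball. For small $\delta$, (9) therefore shows that at $z^{k+l}$ each piece outside group $l$ lies below the maximum by at least $1\ge\delta(1+\Delta'^2)$. By (3), these pieces have total weight at most $\Gamma\delta$. This proves (8). Each requirement imposed on $R$ or $1/\delta$ was a polynomial lower bound in the stated quantities. □

The last lemma provides the routine. Let $\operatorname{sat}$ denote the projection onto the unit cube, in any dimension. For $X=(u,v)\in\mathbb R^n\times\mathbb R^{n'}$, matrices $A,B$ and vectors $A_0,B_0$, put

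$$\mathcal B(u)=\operatorname{sat}(Bu+B_0)\in\mathbb R^{n'},\qquad\mathcal A(u,v)=\operatorname{sat}\big((I+AA^T)u+Av+A_0\big)\in\mathbb R^n.$$

Thus $u\mapsto\mathcal A(0,\mathcal B(u))$ is a network with two saturated layers. Fix an integer $\gamma\ge\max\{a,\,4(1+\|A\|^2+\|B\|^2)\}$. For a multiple $L\ge6$ of $N$, set

$$\gamma_l=\gamma\ \text{ for }l\in\{1,2,L-1,L\},\qquad\gamma_l=(\bar a^L/\gamma^4)^{1/(L-4)}\le\gamma\ \text{ otherwise}.$$

Define $\rho_0=1$ and $\rho_l=a_l\rho_{l-1}/\gamma_l$, so that $\rho_L=1$. Let $c_1=\min\{1,(\bar a-1)/2\}$.

**Lemma 3.3.** *Let $L$ be large enough in terms of $\gamma$ and the schedule. There is a routine with $P_l\succeq c_1I$ for all $l$, and $V_l=\frac12(\gamma_l-1)\|\cdot\|^2$ for $3\le l\le L-2$, such that for $\|X\|\le\sqrt{n'}+1$*

$$\mathcal S_l(X)=\rho_l(\mathcal A(X),0)\quad(2\le l\le L-2),\qquad\mathcal S_L(X)=(0,\mathcal B(\mathcal A(X))),$$

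*and the $u$-component of $\mathcal S_{L-1}(X)$ is $\rho_{L-1}\mathcal A(X)$.*

*Proof.* The matrices

$$\Sigma_A=\begin{pmatrix}I+AA^T&A\\A^T&I\end{pmatrix},\qquad\Sigma_B=\begin{pmatrix}I&B^T\\B&I+BB^T\end{pmatrix}$$

are positive definite and have norm at most $\gamma/2$. Define

$$\begin{aligned}\phi_1(X)&=\Sigma_AX+(A_0,0),&\phi_2(u,v)&=(\operatorname{sat}u,0),\\\phi_{L-1}(X)&=\Sigma_BX+(0,B_0),&\phi_L(u,v)&=(0,\operatorname{sat}v),\end{aligned}$$

and let the other $\phi_l$ be the identity. The conclusions follow from $\mathcal S_l=\rho_l\,\phi_l\circ\cdots\circ\phi_1$. For this it suffices that $\operatorname{prox}_{V_l}(\gamma_l\rho_lY)=\rho_l\phi_l(Y)$ on the bounded set of relevant inputs $Y$.

If $\phi_l(Y)=\Sigma Y+c$, which includes the identity, take

$$V_l(X)=\tfrac12\langle(\gamma_l\Sigma^{-1}-I)X,X\rangle-\gamma_l\rho_l\langle\Sigma^{-1}c,X\rangle.$$

For $l=2$ and $l=L$, the map $\phi_l$ is the projection onto a box $\mathcal C$. Take

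$$V_l(X)=\tfrac12(\gamma-1)\|X\|^2+\Lambda\operatorname{dist}_\infty(X,\rho_l\mathcal C).$$

This distance is a maximum of $2(n+n')+1$ affine functions. The required identity holds as soon as $\Lambda\ge\gamma\rho_l\|Y-\phi_l(Y)\|_1$. Finally, $P_l\succeq I$ at the four special steps, and at the other steps $\gamma_l\to\bar a$ as $L\to\infty$. □

*Proof of Theorem 3.1.* By Cybenko's theorem [15], linear combinations of the scalar functions $u\mapsto\operatorname{sat}(\langle b,u\rangle+b_0)$ are uniformly dense in the continuous functions on a cube. So we can choose $A,B,A_0,B_0$ such that $\tilde T(u)=\mathcal A(0,\mathcal B(u))$ is within $\varepsilon/2$ of $T$ on $[-1,2]^n$. The outer saturation does not increase the error, since $T$ takes values in $[0,1]^n$.

Fix $L$, a clock and a routine by Lemmas 3.1 and 3.3. Fix $R$ by Lemma 3.2 with $\Delta=\sqrt{n'}+1$. For a small $\epsilon>0$, take $\delta\le\epsilon$ as in that lemma. Apply Lemma 2.1 to $G_R$, with the bound $C_0R+\Delta$ on $\|z^0\|$. Put

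$$\iota(\xi)=\big(\sqrt{hM}\,(Rs_0,0,\mathcal B(\xi)),\ 0,\ 0\big),\qquad\eta_0=\min\{\epsilon\sqrt{hM},\,1/\beta\}.$$

Below, the constants in $O(\epsilon)$ are independent of $\epsilon$, of $j$ and of the starting point.

Let $\hat\xi^0=\xi^0$ and $\hat\xi^{j+1}=\mathcal A(X^{jL})\in[0,1]^n$. By induction, (8) and Lemma 3.3 give

$$\|z^{jL}-(Rs_0,0,\mathcal B(\hat\xi^j))\|\le\epsilon\qquad\text{for all }j\ge0.$$

Hence $\hat\xi^{j+1}=\tilde T(\hat\xi^j)+O(\epsilon)$. Also $(z^k)_k$ is bounded, so Lemma 2.1 gives (C) and R-linear primal convergence.

It remains to read $\hat\xi^j$ from the multipliers. For a piece $i$ in group $L$, let $c_i^u$ be the $u$-component of its vector $c_{Lj}$ in (7), and define

$$\pi\lambda=\frac1\gamma\sum_{i\in\text{group }L}\lambda_ic_i^u.$$

Let $k=jL$ with $j\ge1$. By (8) and Lemma 3.3, we have $u^k=O(\epsilon)$, $\sigma^k=R\sigma_L+O(\epsilon)$ and $a_ku^{k-1}=\gamma\hat\xi^j+O(\epsilon)$. Thus the $u$-component of $H_iz^k$ is $c_i^u+O(\epsilon)$ for $i$ in group $L$, while the other groups have total weight at most $\epsilon$. The $u$-component of (2) now yields $\xi^j=\hat\xi^j+O(\epsilon)$.

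Since $\tilde T$ is Lipschitz, $\xi^j=\tilde T(\xi^{j-1})+O(\epsilon)$. If $L$ does not divide $k$, then (8) gives $\pi\lambda^k=O(\epsilon)$. Taking $\epsilon$ small enough completes the proof. □

*Proof of Corollary 3.1.* Use $\varepsilon=0.1$ and $T(u)=\operatorname{sat}(5u-\frac12)-\operatorname{sat}(5u-\frac72)$. This is already a network with $n=1$ and $n'=2$, so $d=3+1+2+2=8$.

We apply the interval covering argument of [16]. With $x^0=\iota(\xi^0)$, each $\xi^j$ is a continuous function of $\xi^0$. The map $T$ takes the values $0$ and $1$ at the endpoints of each of $I_0$ and $I_1$. So if $\xi^j$ maps a compact interval onto $I_0$ or $I_1$, the image of that interval under $\xi^{j+1}$ contains $[0.1,0.9]$. Some compact subinterval is then mapped onto $I_{\omega_{j+1}}$. Starting from $I_0$ at $j=0$, we obtain nested intervals, and any common point gives the required run.

Finally, $\frac1j\sum_{k=1}^{jL}\pi\lambda^k$ is within $0.1$ of the mean of $\xi^1,\dots,\xi^j$. Let $(\omega_j)_j$ consist of alternating constant blocks of rapidly increasing length. Then this quantity has lower limit at most $0.4$ and upper limit at least $0.6$. □

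## 4. The Gap Condition and Dual Convergence

**4.1. A Complexity Lower Bound.** One might hope to repair [1, Theorem 4.1] by a test that recognizes the convergent runs from the data. Unless P = PSPACE, no such test runs in polynomial time.

**Theorem 4.1.** *Fix a standard penalty, a rational $h>0$ and a rational schedule satisfying* (R$_N$) *with $N\ge3$. For every language in* PSPACE *there is a polynomial-time algorithm that maps each word to a regular QCQP and a starting point, both rational, with the following properties. The solution is $0$, $v(P)=0$, and $x^k\to0$ R-linearly. Moreover:*

(i) *If the word is in the language, then* (C) *fails and $(\lambda^k)_k$ converges.*

(ii) *Otherwise,* (C) *holds and $(\lambda^{jN})_j$ does not converge.*

*In particular, deciding* (C) *and deciding dual convergence are both* PSPACE*-hard.*

*Remark 4.1.* The difficulty does not come from the unknown value $v(P)$, since the value and the solution are given. Note also that on these instances the multipliers converge exactly when (C) fails.

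*Proof. Step 1: the network.* Take a deterministic one-tape machine that decides the language in polynomial space. We may assume that it accepts by entering a special state on a blank first cell, and that halted configurations do not change. Encode each of the polynomially many cells by indicator bits for its possible contents, including the state if the head is there. A configuration is then a vector $u\in\{0,1\}^n$. One bit, say $u_1$, equals $1$ exactly in accepting configurations.

Each bit of the next configuration $u^+$ depends on at most three neighboring cells. Write it in disjunctive normal form. A conjunction of $q$ literals with sum $t$ equals $\operatorname{sat}(3(t-q)+2)$, and a disjunction of bits with sum $t$ equals $\operatorname{sat}(3t-1)$. Hence $u^+=\mathcal A(0,\mathcal B(u))$ for suitable integer data. The absolute row and column sums of $A$ and $B$ are bounded in terms of the machine, so $\gamma$ can be chosen independently of the word. The entries of $A\mathcal B(u)+A_0$ avoid $]-1,2[$. Therefore $\mathcal A$ is equal to $u^+$ on the whole ball of radius $1/\gamma$ centered at $(0,\mathcal B(u))$.

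*Step 2: a variable that detects acceptance.* Fix a rational $\mu>0$ with $8\mu\le\min\{c_0/2,c_1\}$. Then $\mu\le1/8$ and $1+4\mu<\bar a$. Add a scalar variable $\tau$ to the routine of Lemma 3.3, and add $\frac\mu2\tau^2$ to every $V_l$. In addition, add $|\tau|$ to $V_3$ and $\max\{0,u_1-\tau\}$ to $V_4$.

Let $\epsilon=\gamma^{-3}$, and start this routine within $\epsilon$ of $(0,\mathcal B(u),0)$. The input of the third step has $|\tau|\le a^3\epsilon\le1$, so its output is exactly $(\rho_3u^+,0,0)$. If $u_1^+=0$, the new term in $V_4$ has no effect, and the routine ends at $(0,\mathcal B(u^+),0)$.

If $u_1^+=1$, the output of the fourth step satisfies

$$\gamma_4u_1+g=a_4\rho_3\ge\gamma^{-3},\qquad(1+\mu)\tau=g,$$

where $g\in[0,1]$, and either $g=1$ or $u_1\le\tau$. In both cases $\tau\ge\gamma^{-4}/2$. Each later step multiplies $\tau$ by $a_l/(1+\mu)$. The routine thus ends with

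$$\tau\ge\frac1{2\gamma^8}\Big(\frac{\bar a}{1+\mu}\Big)^L>1+\frac{3(C_0+2)}\mu,\tag{11}$$

provided $L$ is large. Fix such an $L\ge2N$, large enough also for Lemmas 3.1 and 3.3. It does not depend on the word.

*Step 3: the program.* Apply Lemma 3.2 to this routine with $\Delta=\sqrt{n'}+1$, taking an integer $R\ge\max\{6,\max\|c_{lj}\|\}/\mu$. Write $z=(\check z,\tau)$. Let $\Gamma_R$ bound the size of $G_R$. Let $G$ be obtained from $G_R$ by adding the piece

$$p_*(z)=\tfrac12(\Gamma_R+1)\|\check z\|^2+\mu\tau^2-b_*,$$

where $b_*$ is large enough that $p_*\le G_R-2$ on the ball of radius $(C_0+1)R$. By (7), every Hessian of $G$ has the form

$$H_i=\begin{pmatrix}\check H_i&n_i\\n_i^T&\mu_i\end{pmatrix},\qquad\check H_i\succeq7\mu I,\quad\|n_i\|\le1/R,\tag{12}$$

with $\mu_*=2\mu$ and $\mu_i=\mu$ for $i\ne*$. It follows that $H_i\succeq\frac56\mu I$ for all $i$, and $H_*-H_i\succeq\frac56\mu I$ for $i\ne*$.

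Take $\delta\le1/R$ such that (8) holds for $G$. Round $G$ to a rational model $\tilde G$ as in Lemma 2.2(i). Its matrices remain positive definite, and

$$\tilde H_*-\tilde H_i\succeq\tfrac\mu2I\qquad(i\ne*).\tag{13}$$

The output is the program $(P_{\tilde G})$ of Lemma 2.1, for the tolerance $\delta/2$ and the bound $C_0R+\Delta$. The starting point is rational, with $y^0=w^0=0$ and $z^0$ within $\epsilon$ of $(Rs_0,0,\mathcal B(u^0),0)$, where $u^0$ is the initial configuration. The resulting sequence $(z^k)_k$ is a $\delta$-orbit of $G$.

The clock and the numbers $L,\gamma_l,\rho_l,\mu,\epsilon,\epsilon_1$ are algebraic constants independent of the word. The matrices $\Sigma_A$ and $\Sigma_B$ have integer inverses of bounded norm. The numbers $\Lambda,R,b_*,1/\delta,M,K,\beta$, chosen in this order, are polynomially bounded. So the construction takes polynomial time.

*Step 4: rejection.* If the machine never accepts, Step 2 and induction show that (8) applies in every cycle. Hence $(z^k)_k$ is bounded, and (C) holds. The total weight of group $N$ is at least $1-\delta-\epsilon>1/2$ when $k\equiv N\pmod L$. It is at most $\epsilon\le1/64$ when $k\equiv2N\pmod L$. This proves (ii).

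*Step 5: acceptance.* For all $k\ge1$, (2), (12) and $\delta\le1/R\le1/48$ give

$$a_k|\tau^{k-1}|\le(1+3\mu)|\tau^k|+\frac3R\|z^k\|,\qquad a_k\|\check z^{k-1}\|\ge(1+6\mu)\|\check z^k\|-\frac3R\|z^k\|.$$

Let $\chi=3/(\mu R)\le1$ and $\psi_k=|\tau^k|-\chi\|\check z^k\|$. Since $6/R=2\mu\chi$ and $6/R\le\mu$, we obtain

$$a_k\psi_{k-1}\le(1+3\mu)|\tau^k|-\chi(1+6\mu)\|\check z^k\|+\frac6R\big(|\tau^k|+\|\check z^k\|\big)\le(1+4\mu)\psi_k.$$

At the end of the first cycle with $u_1^+=1$, (8) gives $\|\check z^k\|\le(C_0+2)R$. Together with (8) and (11), this yields $\psi_k>0$. As $1+4\mu<\bar a$, we conclude that $\psi_k\to\infty$, so $\|z^k\|\to\infty$. By Lemma 2.1(ii), condition (C) fails. By (13) and Lemma 2.1(iii), the multipliers converge. □

**4.2. Periods One and Two.** The next result shows that Corollary 3.1 and alternative (ii) of Theorem 4.1 are impossible for shorter periods, at least for the standard penalties.

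**Theorem 4.2.** *Let $\theta$ be standard, let $(P)$ be regular, and assume* (R$_N$) *with $N\le2$. If the iterates* (1) *converge to the solution and satisfy* (C), *then $(\lambda^{jN})_j$ converges.*

*Proof.* We may assume that $x^\infty=0$ and $v(P)=0$. Let $I$ be the active set. For $i\notin I$ we have $\lambda_i^k=O(r_k)$, so we may assume that $I\ne\emptyset$. Put $F=\operatorname{Span}\{\nabla f_i(0):i\in I\}$ and $E=F^\perp$. Note that $\nabla f_0(0)\in F$.

*Step 1: rescaling.* Since $(\lambda^k)_k$ is bounded and (C) holds, $f_i(x^k)\le Cr_k$ for $i\in I\cup\{0\}$. As $\mathcal L(x^k,\bar\lambda)\ge0$ and $\bar\lambda_i>0$ on $I$, these values and $\mathcal L(x^k,\bar\lambda)$ are all $O(r_k)$. Let $x_E^k$ and $x_F^k$ be the components of $x^k$. Taylor's formula and the second-order condition give

$$\|x_F^k\|=O(r_k+\|x^k\|^2),\qquad\|x_E^k\|^2=O(r_k+\|x_F^k\|^2+\|x^k\|^3).$$

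Hence $x^k=\sqrt{r_k}\,z^k+r_kw^k$ with bounded $z^k\in E$ and $w^k\in F$. On $E\times F$, define

$$t_i(z,w)=\langle\nabla f_i(0),w\rangle+\tfrac12\langle\nabla^2f_i(0)z,z\rangle,\qquad\Psi=t_0+\sum_{i\in I}\theta(t_i).$$

The function $\Psi$ is convex, and analytic on its open domain. For $i\in I$, the numbers $f_i(x^k)/r_k=t_i(z^k,w^k)+O(\sqrt{r_k})$ stay in a compact subset of $\operatorname{dom}\theta$. So $(z^k,w^k)$ eventually stays in a compact subset of $\operatorname{dom}\Psi$. Projecting the optimality condition of (1) onto $F$ and $E$ yields

$$\nabla_w\Psi(z^k,w^k)=O(\sqrt{r_k}),\qquad z^k+h\nabla_z\Psi(z^k,w^k)=a_kz^{k-1}+O(\sqrt{r_k}).$$

For each $z$, the function $\Psi(z,\cdot)$ is proper by Slater's condition. It is coercive, since it differs by a constant from $\sum_I(\theta(t_i)-\bar\lambda_it_i)$, and its Hessian is positive definite. Its minimizer $w(z)$ is therefore analytic in $z$. Strong convexity in $w$ on compact convex subsets of the domain gives $w^k=w(z^k)+O(\sqrt{r_k})$. The function $\Phi(z)=\frac12\|z\|^2+h\Psi(z,w(z))$ is analytic and strongly convex, and

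$$\nabla\Phi(z^k)=a_kz^{k-1}+O(\sqrt{r_k}),\qquad\lambda_i^k=\theta'\big(t_i(z^k,w(z^k))\big)+o(1)\quad(i\in I).\tag{14}$$

*Step 2: a Lyapunov function.* Let $Z^j=(z^{2j-1},z^{2j})$, $\epsilon_j=\sqrt{r_{2j}}=\bar a^{-2j}$ and

$$\mathcal E(z,z')=\Phi(z)/a_1+\Phi(z')/a_2-\langle z,z'\rangle.$$

Since $a_{k+2}=a_k$, (14) says that $Z^{j+1}$ comes from $Z^j$ by minimizing $\mathcal E$ in each argument in turn, with gradient errors $O(\epsilon_j)$. The function $\mathcal E$ is $1/a$-strongly convex in each argument. Hence

$$\mathcal E(Z^j)-\mathcal E(Z^{j+1})\ge\frac1{4a}\|Z^{j+1}-Z^j\|^2-C\epsilon_j^2,\qquad\|\nabla\mathcal E(Z^{j+1})\|\le\|Z^{j+1}-Z^j\|+C\epsilon_j.$$

Put $Y^j=(Z^j,\epsilon_j)$ and $\tilde{\mathcal E}(Z,\epsilon)=\mathcal E(Z)+C'\epsilon^2$ with $C'$ large. As $(\epsilon_j)_j$ is geometric, there is $c>0$ such that, for large $j$,

$$\tilde{\mathcal E}(Y^j)-\tilde{\mathcal E}(Y^{j+1})\ge c\|Y^{j+1}-Y^j\|^2,\qquad c\|\nabla\tilde{\mathcal E}(Y^{j+1})\|\le\|Y^{j+1}-Y^j\|.$$

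A bounded sequence satisfying these two inequalities for a real analytic function converges [17, Theorem 2.9]. So $Z^j$ tends to some $(z,z')$, and (14) settles the case $N=2$.

If $N=1$, then $\nabla\Phi(z)=az'$ and $\nabla\Phi(z')=az$. Monotonicity of $\nabla\Phi$ gives $-a\|z-z'\|^2\ge0$. Thus $z=z'$, and the whole sequence converges. □

## 5. Concluding Remarks

Within the hypotheses of [1], convergence of the multipliers to the set $S(D)$ survives, while their motion near that set can imitate any continuous map. Quadratic data, primal uniqueness, strict complementarity and second-order sufficiency do not prevent this. Uniqueness of the multiplier does, by [1, Lemma 2.1].

Our programs depend on the schedule and the step size, and the simulation in Theorem 3.1 has a fixed positive error per step. We have not treated slowly decreasing parameters, or periods one and two without (C). Theorem 4.1 gives only a lower bound, and we do not know whether dual convergence of (1) on rational QCQPs is decidable at all.
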